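# On the existence of the $p$-spin Ising spin glass for non-integer $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The replica free energy of the $p$-spin Ising spin glass in a field is defined for every real $p\ge2$, although the Hamiltonian is defined only for integers. We decide, in three settings, whether it belongs to a spin system. For every real $p\geq 2$ we construct a Hamiltonian with correlated Gaussian couplings that has this free energy at all temperatures and uniform fields. If the couplings have independent symmetric signs, this is impossible for non-integer $p$, whatever their sizes and geometry. The smallest possible error in the leading high-temperature coefficient is then of order $\theta(1-\theta)/p^2$, where $\theta$ is the fractional part of $p$. Finally, if the response to hierarchical random fields must also follow the replica equations, then for non-integer $p$ no Hamiltonian exists, even at a single temperature.

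**Short title:** Non-integer $p$-spin models

## 1 Introduction

The $p$-spin Ising spin glass [1, 2] assigns to the configurations $\sigma\in\{\pm1\}^N$ centred Gaussian energies with covariance
$$\mathbb E\,\mathcal H_N(\sigma)\mathcal H_N(\sigma')=N\xi(\sigma\cdot\sigma'/N),\qquad \xi(q)=\tfrac12q^p .\tag{1}$$
Its free energy is given by the Parisi formula [3, 4], and its zero-field phase diagram has recently been established [5]. The effect of a field $h$ was studied by de Oliveira and Fontanari [6], who located a tricritical point between the replica symmetric (RS) and one-step replica symmetry breaking (1RSB) regimes. They noticed that their equations make sense for real $p\ge2$ and followed the tricritical point as a function of that variable, while regarding non-integer values as unphysical.

The standard reason for this view is Schoenberg's theorem [7] (see also [8, Sec. 1.5]): the kernel (1) is a covariance on spheres of all dimensions only if $\xi$ is a power series with non-negative coefficients. This is the closest earlier result known to us. It excludes one way of building the model, but says nothing about diluted, hierarchical, finite-dimensional or non-Gaussian systems that might have the same thermodynamics.

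Nor can such systems be excluded by expanding at finite $N$, since the limit $N\to\infty$ does not commute with the expansion. For instance, multiplying a $p$-spin Hamiltonian by one extra spin raises the degree of every term and leaves the limiting free energy unchanged.

Here we show that the answer depends on what is required of the system.

* For every real $p\ge2$ there is a centred Gaussian Hamiltonian of variance $N/2$ whose limiting free energy is the Parisi formula in the whole $(T,h)$ plane (Theorem 1).
* If the couplings have independent symmetric signs and the zero-field pressure is $\ln2+O(\beta^2)$, then, along a subsequence of sizes, the leading high-temperature term is that of a mixture of integer degrees, infinity included. This gives upper and lower bounds of the same order on how well a real $p$ can be imitated (Theorem 2).
* If the replica equations must also hold in the presence of sources conjugate to the order parameter, then $p$ is an integer. This needs only one temperature and assumes nothing about the Hamiltonian except integrability (Theorem 3).

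Section 2 sets up the replica formulas for real $p$ and derives the properties that we need. The three theorems are proved in Sec. 3, and their scope is discussed in Sec. 4.

## 2 The replica formulation

A Hamiltonian is any random function $\mathcal H_N$ on $\{\pm1\}^N$ with integrable values. With $\beta=1/T$ and $b=\beta h$, its pressure is
$$\varphi_N(\beta,b)=\frac1N\,\mathbb E\ln\sum_\sigma\exp\Big[-\beta\mathcal H_N(\sigma)+b\sum_i\sigma_i\Big].$$

### 2.1 The free energy for real $p$

Fix a real $p\ge2$ and put $\Lambda=\xi'(1)$. Let $Q(\lambda)$ be the inverse of $\lambda=\xi'(q)$ on $[0,\Lambda]$, with $Q=1$ beyond $\Lambda$. Then $\int_0^\Lambda(1-Q)=\frac12$.

If $M$ is the distribution function of a probability measure on $[0,\Lambda]$, let $\Phi(\lambda,x)$ solve
$$\partial_\lambda\Phi+\tfrac12\beta^2(\Phi''+M\Phi'^2)=0,\qquad \Phi(\Lambda,x)=\ln2\cosh x,\tag{2}$$
where primes denote $x$-derivatives. The Parisi formula is
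$$\varphi_p(\beta,b)=\min_M\Big[\Phi(0,b)-\tfrac12\beta^2\int_0^\Lambda MQ\,d\lambda\Big].\tag{3}$$
Measures with one and two atoms give the RS and 1RSB expressions of [6].

Up to the scale of $\lambda$, Eq. (2) is the equation of the Sherrington–Kirkpatrick model. The following known facts therefore hold for real $p$; see [9], [10, Lemmas 14, 16, 18] and [11, Lemma 2.2].

Both $\Phi$ and $\Phi'$ are uniformly continuous in $M\in L^1$, and $|\Phi'|<1$, $0<\Phi''\le1$. Let $W$ be a Brownian motion and set
$$dX=\beta^2M\alpha\,d\lambda+\beta\,dW,\quad X_0=b,\qquad\alpha_\lambda=\Phi'(\lambda,X_\lambda),\qquad\Gamma(\lambda)=\mathbb E\alpha_\lambda^2 .$$
Then $d\alpha=\beta\Phi''dW$, and
$$\Phi(0,b)=\mathbb E\ln2\cosh X_\Lambda-\tfrac12\beta^2\!\int M\Gamma,\qquad \mathbb E\Phi''(\lambda,X_\lambda)=\mathbb E\,\mathrm{sech}^2X_\Lambda+\int_\lambda^\Lambda M\,d\Gamma.\tag{4}$$
Let $s(\mu)$ be the entropy of a spin of mean $\mu$. Then $\alpha$ attains the maximum in
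$$\Phi(0,b)=\max_{\tilde\alpha}\,\mathbb E\Big[b\tilde\alpha_\Lambda+\beta\tilde\alpha_\Lambda W_\Lambda+s(\tilde\alpha_\Lambda)+\tfrac12\beta^2\!\int M\tilde\alpha^2\Big],\tag{5}$$
taken over martingales with values in $[-1,1]$.

For small $\beta$ we have $X=b+O(\beta)$ and $\alpha=\tanh b+O(\beta)$ in $L^2$, uniformly in $M$. Put $q=\tanh^2b$. By (4) and Itô's formula, the bracket in (3) equals
$$\ln2\cosh b+\tfrac12\beta^2\int[1-q+M(q-Q)]+O(\beta^3).$$
The integral is smallest for $M=\mathbf 1_{\{Q\ge q\}}$, so
$$\varphi_p(\beta,b)=\ln2\cosh b+\tfrac12\beta^2[\xi(1)-\xi(q)]+O(\beta^3).\tag{6}$$
The same computation applies when $\xi$ is a mixture of powers.

### 2.2 Thermodynamic stability

For integer $p$, convexity of the pressure and positivity of the entropy are inherited from the finite system. For real $p$ they must be extracted from (3) itself.

**Lemma 1.** *(a) The function $\varphi_p-\beta^2/4$ is non-increasing in $\beta\ge0$.*

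*(b) For every $\beta>0$ and $b$ there are $e\in[0,\beta/2]$, $\mu\in(-1,1)$ and $s_*\ge0$ such that*
$$\varphi_p(\tilde\beta,\tilde b)\ge s_*+\tilde\beta e+\tilde b\mu\qquad\text{for all }\tilde\beta\ge0,\ \tilde b\in\mathbb R,\tag{7}$$
*with equality at $(\beta,b)$.*

*Proof.* (a) Let $\tilde\beta>\beta$. Regard the minimizer at $\beta$ as a function of $v=\beta^2\lambda$, extend it by $1$, and use it as a trial function at $\tilde\beta$. The bracket in (3) increases by
$$\tfrac12\int M(v)\,[Q(v/\beta^2)-Q(v/\tilde\beta^2)]\,dv\le\tfrac14(\tilde\beta^2-\beta^2).$$

(b) Let $M$ be a minimizer and $\tilde M$ any competitor. Insert into (5) for $M$ the martingale that is optimal for $M+\epsilon(\tilde M-M)$, and let $\epsilon\to0$. Minimality gives $\int(\tilde M-M)(\Gamma-Q)\ge0$.

Put $R(\lambda)=\int_\lambda^\Lambda(Q-\Gamma)$, so that $\int\tilde M(\Gamma-Q)=-\int R\,d\tilde M$. It follows that $dM$ is supported where $R$ takes its maximum $r\ge0$. Let $\lambda_1$ be the largest point of that support. Since $\int_{\lambda_1}^\Lambda(1-\Gamma)\ge R(\lambda_1)=r$, there is a $\lambda_*\in[\lambda_1,\Lambda]$ with
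$$\int_{\lambda_*}^\Lambda(1-\Gamma)=r .$$
Define
$$\mu=\alpha_0,\qquad e=\mathbb E\,\alpha_{\lambda_*}W_{\lambda_*},\qquad s_*=\mathbb E\,s(\alpha_{\lambda_*}).$$
Here $s_*\geq0$, and $e\ge0$ because $\Phi''>0$.

Given $\tilde\beta$, let $\tilde\alpha=\alpha$ up to $\lambda_*$, and $d\tilde\alpha=\tilde\beta(1-\tilde\alpha^2)\,dW$ afterwards. Write $\tilde\Gamma=\mathbb E\tilde\alpha^2$ and $\tilde r=\int_{\lambda_*}^\Lambda(1-\tilde\Gamma)$. As $s''(x)=-1/(1-x^2)$, Itô's formula gives
$$\mathbb E\,\tilde\alpha_\Lambda W_\Lambda=e+\tilde\beta\tilde r,\qquad\mathbb E\,s(\tilde\alpha_\Lambda)=s_*-\tfrac12\tilde\beta^2\tilde r .$$
Moreover $\int_\lambda^\Lambda(Q-\tilde\Gamma)\le\tilde r$ for every $\lambda$. For $\lambda\le\lambda_*$ the integral equals $R(\lambda)-r+\tilde r$, and for $\lambda>\lambda_*$ we use $Q\le1$. Hence $\int\tilde M(\tilde\Gamma-Q)\ge-\tilde r$ for every $\tilde M$.

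Substituting in (5) and (3), the three terms in $\tilde\beta^2\tilde r$ cancel and we obtain (7).

On $[\lambda_1,\Lambda]$ we have $M=1$, so $\alpha=\tanh X$ and $d\alpha=\beta(1-\alpha^2)dW$. Thus $\tilde\alpha=\alpha$ when $\tilde\beta=\beta$, and every step is an equality at $(\beta,b,M)$. Finally, (a) and (7) give $e\le\beta/2$. ∎

### 2.3 Sources for the order parameter

The order parameter is probed by a hierarchical random field, as in [8]. Fix $\beta>0$, a total variance $\tau>0$, an integer $k\geq1$, and numbers $0=m_0<m_1<\dots<m_k<m_{k+1}=1$. Put $\Delta=\tau/k$. For $x\in\mathbb R^N$ and a standard Gaussian vector $z$, define
$$G_k(x)=\ln\sum_\sigma e^{-\beta\mathcal H_N(\sigma)+x\cdot\sigma},\qquad G_{l-1}(x)=\frac1{m_l}\ln\mathbb E_z\,e^{m_lG_l(x+\sqrt\Delta z)},$$
and $\psi_N(m)=\mathbb E\,G_0(0)/N$.

The replica prediction for $\psi_N$ is as follows. Given a non-decreasing right-continuous function $q:[0,1)\to[0,1]$, set
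$$t(x)=l\Delta+\beta^2\xi'(q(x))\quad\text{for }m_l\le x<m_{l+1},\qquad\bar t=t(1^-).$$
Let $M(v)$ be the Lebesgue measure of $\{x:t(x)\le v\}$. Define $\Phi,X,\Gamma$ as in Sec. 2.1, with $(\beta,\Lambda,b)$ replaced by $(1,\bar t,0)$. We call $q$ a *saddle point* if $q(x)=\Gamma(t(x))$ for all $x$. Its *value* is
$$\Phi(0,0)-\tfrac12(\bar t-\tau)+\tfrac14\beta^2+\tfrac12\beta^2\int_0^1\Theta(q(x))\,dx,\qquad\Theta(q)=\tfrac12(p-1)q^p.\tag{8}$$
Any amount of replica symmetry breaking is allowed. For integer $p$ and the model (1), $\psi_N(m)$ converges to the value of a saddle point [8, Theorems 1.1 and 1.2].

**Lemma 2.** *Let $\tau\ge\tau_0(\beta,p)$. There are a constant $\psi_0$ and a Lipschitz function $c:[0,\tau]\to[0,1]$ with $c(0)=0$ such that, for each $k$, every saddle-point value equals*
$$\psi_0+\frac12\sum_{l=1}^km_l\int_{(l-1)\Delta}^{l\Delta}c(v)\,dv+o(m_k)\qquad(m_k\to0).\tag{9}$$
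*If $p$ is not an integer, $c$ is not a convergent power series near $0$.*

*Proof.* We first show that saddle points are step functions. Put $\ell=\beta^2\Lambda$ and $v_*=t(m_k)$, and suppose $m_k\le1/(\tau+\ell)$. Then $M\le m_k$ below $v_*$, and $\tau\le v_*\le\bar t\le\tau+\ell$. By (4),
$$\Gamma'(v)=\mathbb E\Phi''^2\le\mathbb E\Phi''\le\eta+\int_{\max(v,v_*)}^{\bar t}\Gamma',\qquad\eta=\mathbb E\,\mathrm{sech}^2X_{\bar t}+m_k .$$
Gronwall's lemma gives $\Gamma'\le\eta\exp\ell$. Since $|X_{\bar t}-W_{\bar t}|\le1+\ell$, we have $\eta=O(\tau^{-1/2})$. For large $\tau$, therefore, $\beta^2\xi''(1)\Gamma'\le\frac12$. The saddle-point equation then forces $q$ and $t$ to take constant values $q_l,t_l$ on each interval $[m_l,m_{l+1})$.

It follows that $M\le m_k$ on $[0,\bar t)$, so $X=W+O(m_k)$. Hence $\Gamma(v)=g(v;t_k)+O(m_k)$, where
$$g(v;t)=\mathbb E\big[\mathbb E(\tanh W_t\,|\,W_v)^2\big]=\sum_{n\ge1}\frac{v^n}{n!}\big(\mathbb E\tanh^{(n)}W_t\big)^2 .$$
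Both $\partial_vg$ and $\frac d{dt}g(t;t)$ are $O(t^{-1/2})$. For large $\tau$, the following equations are thus contractions:
$$\hat q=g(\hat t;\hat t)\ \text{ with }\ \hat t=\tau+\beta^2\xi'(\hat q),\qquad c(v)=g\big(v+\beta^2\xi'(c(v));\hat t\big).\tag{10}$$
They define $\hat q$ and a Lipschitz function $c$ with values in $[0,\hat q]$ and $c(0)=0$. They also give $q_k=\hat q+O(m_k)$ and $q_l\to c(l\Delta)$.

Expanding (4), we find $\Phi(0,0)=\mathbb E\ln2\cosh W_{t_k}+\frac12\int M\Gamma+O(m_k^2)$. So (8) becomes
$$\psi_{\rm RS}(q_k)+\frac12\sum_lm_l\Big[\int_{t_{l-1}}^{t_l}g(v;t_k)\,dv-\beta^2\big(\Theta(q_l)-\Theta(q_{l-1})\big)\Big]+O(m_k^2),$$
where, with $t=\tau+\beta^2\xi'(q)$,
$$\psi_{\rm RS}(q)=\mathbb E\ln2\cosh W_t+\tfrac12\beta^2\big[\tfrac12-\xi'(q)+\Theta(q)\big].$$
The derivative of $\psi_{\rm RS}$ is $\frac12\beta^2\xi''(q)[q-g(t;t)]$, so $\psi_{\rm RS}(q_k)=\psi_{\rm RS}(\hat q)+O(m_k^2)$. By (10) and $\Theta'=q\xi''$, the $l$th bracket tends to $\int_{(l-1)\Delta}^{l\Delta}c$. This proves (9).

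Suppose $c$ is a convergent power series near $0$. Since $c(v)\ge g(v;\hat t)$ and $\partial_vg(0;\hat t)>0$, both $c$ and $g$ have analytic inverses there. Then (10) gives $\beta^2\xi'=g^{-1}-c^{-1}$. So $q^{p-1}$ is analytic at $0$, and $p$ is an integer. ∎

## 3 Spin systems with real $p$

Every Hamiltonian can be written as $\mathcal H_N=-\sum_AJ_A\sigma_A$, where $A\subset\{1,\dots,N\}$ and $\sigma_A=\prod_{i\in A}\sigma_i$. We write $D(\nu\|\pi)$ for relative entropy and often use the entropy inequality
$$\mathbb E_\nu f\le D(\nu\|\pi)+\ln\mathbb E_\pi \exp f.$$
This and the concentration inequalities used below can be found in [12].

### 3.1 Correlated Gaussian couplings

**Theorem 1.** *For every real $p\ge2$ there are centred Gaussian Hamiltonians $\mathcal H_N$, not depending on $\beta$ or $b$, with $\mathbb E\mathcal H_N(\sigma)^2=N/2$ for all $\sigma$, such that $\varphi_N(\beta,b)\to\varphi_p(\beta,b)$ for all $\beta>0$ and $b\in\mathbb R$.*

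*Proof.* A random energy model with $\exp[Ne^2+o(N)]$ levels of variance $N/2$ has limiting pressure [1]
$$f_e(\beta)=\begin{cases}e^2+\beta^2/4,&\beta\le2e,\\ \beta e,&\beta\ge2e.\end{cases}$$
Take a dense sequence $(\beta_j,b_j)$ in $(0,\infty)\times\mathbb R$, and let $(e_j,\mu_j,s_j)$ be the numbers given by Lemma 1. We claim that
$$s_j+b\mu_j+f_{e_j}(\beta)\le\varphi_p(\beta,b),\qquad\text{with equality at }(\beta_j,b_j).\tag{11}$$
For $\beta\ge2e_j$, a range that includes $\beta_j$, this is (7). For $\beta<2e_j$ it follows from (7) at $2e_j$ and Lemma 1(a).

Setting $\beta=0$ in (11) and optimizing over $b$ gives $s_j+e_j^2\le s(\mu_j)$. There are $\exp[Ns(\mu_j)-O(\ln N)]$ configurations with $\lfloor N(1+\mu_j)/2\rfloor$ positive spins, and $s(\mu_j)>0$.

Fix $n$. For large $N$ and each $j\le n$, we can therefore choose among those configurations
$$\lceil\exp[(N-\sqrt N)e_j^2]\rceil\ \text{ blocks of }\ \lceil\exp[(N-\sqrt N)s_j]\rceil\ \text{ configurations each},$$
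with all blocks disjoint. The remaining configurations form one last block. Let $\mathcal H_N$ be constant on each block, with independent centred Gaussian values of variance $N/2$.

The $j$th family of blocks has limiting pressure equal to the left side of (11). The last block has limiting pressure at most $\ln2\cosh b$. This is at most $\varphi_p(\beta,b)$, by (6) and because $e\ge0$ in (7).

By Gaussian concentration, the total pressure is the largest of these contributions up to $o(1)$. It therefore converges to $\varphi_p$ at the first $n$ points $(\beta_j,b_j)$. Letting $n$ grow slowly enough with $N$ gives convergence on the whole dense sequence. The functions $\varphi_N$ are uniformly Lipschitz and $\varphi_p$ is continuous, so they converge everywhere. ∎

### 3.2 Couplings with independent signs

We say that $\mathcal H_N$ has *independent signs* if $J_A=\varepsilon_Aa_A$, where the $\varepsilon_A$ are independent fair signs, independent of the family $a=(a_A)$. The sizes $a_A\ge0$ may have any joint law with finite means. This class includes the usual lattice, diluted, long-range and mixed models with symmetric couplings.

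**Theorem 2.** *(a) Suppose that $\mathcal H_N$ has independent signs and that $\limsup_N\varphi_N(\beta,0)\le\ln2+C\beta^2$ for some $C>0$ and all small $\beta$. Then there are a subsequence of sizes and summable weights $w_j\ge0$, $j\in\{1,2,\dots,\infty\}$, such that for every $b$, with $q=\tanh^2b$,*
$$\lim_{\beta\to0}\limsup_N\Big|\frac{\varphi_N(\beta,b)-\ln2\cosh b}{\beta^2}-\frac14\sum_jw_j(1-q^j)\Big|=0 .$$

*(b) Let $p\ge2$ have fractional part $\theta$, and put*
$$\mathcal E=\sup_b\,\limsup_{\beta\to0}\,\limsup_N\,\beta^{-2}|\varphi_N(\beta,b)-\varphi_p(\beta,b)| .$$
*The infimum of $\mathcal E$ over all sequences of Hamiltonians with independent signs satisfies*
$$\frac{\theta(1-\theta)}{700\,p^2}\le\inf\mathcal E\le\frac{\theta(1-\theta)}{6\,p^2}.$$

Identify subsets with vectors of $\mathbb F_2^N$, and let $d(A,L)$ be the Hamming distance from $A$ to a subspace $L$. The proof will show that the effective degree of the term $\sigma_A$ is $d(A,L)$, for a subspace $L$ of dimension $o(N)$.

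The main tool is a version of Chang's lemma [13] for biased spins. Entropy proofs in the unbiased case are given in [14, 15], and our first step is an entropy duality in the spirit of [15]. A different relative version appears in [16].

**Lemma 3.** *Let $\pi$ be the product measure on $\{\pm1\}^N$ with mean $\rho\in[0,1)$. Let $K=D(\nu\|\pi)$ and $\delta>0$. There is a random subspace $L$ such that*
$$\mathbb E\dim L\le\frac{6K}{\delta(1-\rho)},\qquad|\mathbb E_\nu\sigma_A|\le\delta+\mathbb E\rho^{\,d(A,L)}\quad\text{for all }A,$$
*with the convention $0^0=1$.*

*Proof.* We first dominate $\nu$ by a ferromagnet. Put $x_A=|\mathbb E_\nu\sigma_A|$, and $Y(t)=\mathbb E_\pi\exp\sum_At_A\sigma_A$ for $t_A\ge0$. All moments of $\pi$ are non-negative, so changing the signs of some $t_A$ cannot increase $Y$. The entropy inequality therefore gives
$$\sum_At_A(x_A-\delta)-\ln Y(t)\le K-\delta\sum_At_A .$$
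The left side vanishes at $t=0$, so it has a maximizer with $\sum t_A\le K/\delta$. Its partial derivatives there are non-positive. Thus the ferromagnet with weight $\pi(\sigma)\exp\sum t_A\sigma_A$ has $\langle\sigma_A\rangle\ge x_A-\delta$ for all $A$.

Next we use the random-cluster expansion [17]. The factor $\exp(t_A\sigma_A)$ is proportional to $1-y_A+y_A\mathbf 1_{\{\sigma_A=1\}}$, with $y_A=1-\exp(-2t_A)$. The ferromagnet is thus a mixture of the measures $\pi(\,\cdot\,|\,\sigma_A=1\text{ for }A\in V)$. Here $V$ is spanned by a random family that contains each $A$ with probability at most $y_A$. Hence $\mathbb E\dim V\le2K/\delta$.

To sample $\pi$, put each site in a set $U$ with probability $1-\rho$, take $\sigma$ uniform on $U$, and set $\sigma=1$ elsewhere. Given $V$, the conditioning reweights the law of $U$ by $2^{-\dim V|_U}$, where $|_U$ denotes restriction. Given $V$ and $U$, the mean of $\sigma_A$ is $1$ if $A|_U\in V|_U$, and $0$ otherwise.

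Now fix $V$ and reveal $U$ one site at a time. Let $B$ be the set of sites examined so far. Examine a new site $i$ only if, for $v\in V$, the coordinate $v_i$ is not determined by $v|_{U\cap B}$. Stop when no such site is left.

Each examined site lies in $U$ with conditional probability at least $(1-\rho)/2$, and each success raises $\dim V|_{U\cap B}$ by one. So the final set $B$ has mean size at most $2\dim V/(1-\rho)$. Let $L$ be spanned by $V$ and the singletons of $B$. It satisfies the dimension bound.

When the exploration stops, $\dim V|_U$ does not depend on the unexamined sites. They therefore belong to $U$ independently, with probability $1-\rho$. All $v\in V$ that agree with $A$ on $U\cap B$ coincide outside $B$. The event $A|_U\in V|_U$ requires that such a $v$ exist and that $U$ avoid $(A+v)\setminus B$. This set has at least $d(A,L)$ elements, so the event has conditional probability at most $\rho^{d(A,L)}$. ∎

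*Proof of Theorem 2(a).* By symmetry take $b\ge0$. Let $\pi$ have mean $\rho=\tanh b$, and put
$$F_N(\beta)=\varphi_N(\beta,b)-\ln2\cosh b=\frac1N\,\mathbb E\ln\mathbb E_\pi e^{-\beta\mathcal H_N}.$$
This function is convex and non-negative, and vanishes at $0$. The Gibbs measure has mean relative entropy $N(\beta F_N'-F_N)\le N\beta F_N'$ with respect to $\pi$.

Let $x$ be the thermal average of $\sigma_A$ when $J_A$ is removed, and let $t=\tanh\beta a_A$. Then $\langle\sigma_A\rangle=(x+\varepsilon_At)/(1+\varepsilon_Atx)$. Averaging over $\varepsilon_A$ gives
$$\mathbb E\,\varepsilon_A\langle\sigma_A\rangle=\frac{t(1-x^2)}{1-t^2x^2},\qquad\mathbb E(1-\langle\sigma_A\rangle^2)=\frac{(1-x^2)(1-t^2)(1+t^2x^2)}{(1-t^2x^2)^2}.$$
Consequently
$$\tfrac12\,\mathbb E\sum_Aa_A\tanh(2\beta a_A)\,(1-\langle\sigma_A\rangle^2)\le NF_N'\le\beta\,\mathbb E\sum_Aa_A^2 .\tag{12}$$

*Step 1: reduction to finite variance.* In this step $b=0$. Choose $\beta_N\to0$ so slowly that $F_N(2\beta_N)=O(\beta_N^2)$. By convexity, $F_N'(\beta_N)=O(\beta_N)$.

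Given $a$, let $L_0$ be spanned by the sets $A$ with $\mathbb E_\varepsilon\langle\sigma_A\rangle^2\ge\frac12$ at $\beta_N$. For linearly independent sets $A_i$, the $\sigma_{A_i}$ are independent fair signs under $\pi$. The relative entropy is then at least $\frac12\sum_i\langle\sigma_{A_i}\rangle^2$. From this and (12),
$$\mathbb E\dim L_0=O(\beta_N^2N),\qquad\mathbb E\sum_{A\notin L_0}a_A\min(a_A,1/\beta_N)=O(N).$$

Let $\mathcal H^0$ consist of the terms with $A\in L_0$. It attains its minimum on a set of probability at least $2^{-\dim L_0}$. Jensen's inequality in the other signs gives
$$\beta_N\,\mathbb E\max(-\mathcal H^0)\le NF_N(\beta_N)+\ln2\;\mathbb E\dim L_0 .$$
By sign symmetry, $\mathbb E\max|\mathcal H^0|=o(N)$. The remaining couplings larger than $1/\beta_N$ also have total mean size $o(N)$. Deleting both groups changes $\varphi_N$ by $o(1)$ at every $(\beta,b)$, and leaves $\mathbb E\sum a_A^2=O(N)$.

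Write $[f]=N^{-1}\mathbb E\sum_Aa_A^2f(A)$. Pass to a subsequence on which $[\mathbf 1_{\{a_A\le n\}}]$ converges for every integer $n$, and let $\bar v$ be the supremum of these limits. Delete the couplings larger than $n_N$, where $n_N\to\infty$ slowly enough. Their total mean size is $O(N/n_N)$. We now have
$$[1]\to\bar v,\qquad\lim_{n\to\infty}\lim_N\,[\mathbf 1_{\{a_A>n\}}]=0.\tag{13}$$

*Step 2: effective degrees.* As in pinning arguments [18], we choose a small subspace that cannot be improved. Let $\Omega_N(\kappa)$ be the supremum of $[2^{-d(A,L)}]$ over random subspaces $L$, jointly distributed with $a$, with $\mathbb E\dim L\le\kappa N$. Along a subsequence, $\Omega_N(\kappa)\to\Omega(\kappa)$ for all rational $\kappa>0$.

Choose $L_N$, with $(a,L_N)$ independent of the signs, such that $\mathbb E\dim L_N=o(N)$ and $[2^{-d_A}]\to\Omega(0^+)$, where $d_A=d(A,L_N)$. Along a further subsequence, $2[\mathbf 1_{\{d_A=j\}}]\to w_j$ for each finite $j\ge0$. Put $w_\infty=2\bar v-\sum_{j<\infty}w_j$. Then
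$$[1-q^{d_A}]\to\tfrac12\sum_{j\ge1}w_j(1-q^j).\tag{14}$$

Let $L'$ be any random subspace with $\mathbb E\dim L'\le\kappa N$, and put $d'_A=d(A,L_N+L')$. For $0\le y<1$ and any $n\ge1$,
$$y^{d'_A}\mathbf 1_{\{d'_A<d_A\}}\le y^n+2^n(2^{-d'_A}-2^{-d_A}).$$
The bracket of the last difference is at most $\Omega(2\kappa)-\Omega(0^+)+o(1)$. Hence
$$\lim_{\kappa\to0}\limsup_N\,\sup_{L'}\,\big[y^{d'_A}\mathbf 1_{\{d'_A<d_A\}}\big]=0.\tag{15}$$
Below, $o_\beta(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\beta\to0$.

*Step 3: lower bound.* By (12), the Gibbs measure has mean relative entropy $O(\beta^2N)$. Lemma 3 with $\delta=\beta$ gives a subspace $L'$ of mean dimension $O(\beta N)$ with
$$\langle\sigma_A\rangle^2\le2\beta+\mathbb E_{L'}\,q^{d(A,L')}.$$
By (15), $[\langle\sigma_A\rangle^2]\le[q^{d_A}]+o_\beta(1)$. Equations (12) and (13) then give $F_N'/\beta\ge[1-q^{d_A}]-o_\beta(1)$. Integrating in $\beta$, with Fatou's lemma,
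$$F_N/\beta^2\ge\tfrac12[1-q^{d_A}]-o_\beta(1).$$

*Step 4: upper bound.* Write $A=\tilde A+\ell_A$, with $\ell_A\in L_N$ and $|\tilde A|=d_A$. Each configuration defines a character $\chi(\ell)=\sigma_\ell$ of $L_N$, so
$$\mathbb E_\pi e^{-\beta\mathcal H_N}\le\sum_\chi Z_\chi,\qquad Z_\chi=\mathbb E_\pi\exp\Big(\beta\sum_A\varepsilon_A\chi(\ell_A)a_A\sigma_{\tilde A}\Big).$$
Given $(a,L_N)$, the $2^{\dim L_N}$ variables $\ln Z_\chi$ have the same law. By bounded differences, they are sub-Gaussian with variance factor $\beta^2\sum a_A^2$. The sub-Gaussian maximal inequality and Cauchy–Schwarz give $NF_N\le\mathbb E\ln Z_1+o(N)$.

Put $\zeta_A=\sigma_{\tilde A}-\rho^{d_A}$. Replacing $\sigma_{\tilde A}$ by $\zeta_A$ does not change $\mathbb E\ln Z_1$. We apply Jensen's inequality, $\cosh x\le\exp(x^2/2)$ and $\zeta_A^2=1-q^{d_A}-2\rho^{d_A}\zeta_A$ to get
$$\mathbb E\ln Z_1\le\tfrac12\beta^2N[1-q^{d_A}]+\mathbb E\ln\mathbb E_\pi\exp\Big(-\beta^2\sum_Aa_A^2\rho^{d_A}\zeta_A\Big).$$

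To bound the last term, set $c_i=\sum_{A:\,i\in\tilde A}a_A^2\rho^{d_A}$. Then $\mathbb E\sum_ic_i=N[d_A\rho^{d_A}]=O(N)$, so the set $B=\{i:c_i>1/\beta\}$ has mean size $O(\beta N)$. Let $L'$ be spanned by its singletons.

If $\tilde A$ meets $B$, then $d'_A<d_A$. By (15), these terms contribute at most $\beta^2N\,o_\beta(1)$. By bounded differences under $\pi$, the others contribute at most $\frac12\beta^4\,\mathbb E\sum_{i\notin B}c_i^2=O(\beta^3N)$. This matches Step 3, and (14) completes the proof. ∎

*Proof of Theorem 2(b).* If $\mathcal E$ is finite, part (a) applies. Comparison with (6) gives
$$\Big|\sum_jw_j(1-q^j)-(1-q^p)\Big|\le4\mathcal E\qquad(0\le q<1).\tag{16}$$
Put $n=\lfloor p\rfloor$ and $r=2^{-1/p}$, and consider the cubic
$$P(y)=(1-y)(y-r^n)(y-r^{n+1})=\sum_{i=1}^3\gamma_i(1-y^i),\qquad\sum_i|\gamma_i|\le7 .$$
We have $P(r^j)\ge0$ for $j=1,2,\dots,\infty$, whereas
$$P(r^p)=-\tfrac18\big(2^{\theta/p}-1\big)\big(1-2^{-(1-\theta)/p}\big)\le-\frac{\theta(1-\theta)\ln2}{16p^2}.$$
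Combining (16) at $q=r,r^2,r^3$ with the coefficients $\gamma_i$ yields
$$28\,\mathcal E\ge\sum_jw_jP(r^j)-P(r^p),$$
which gives the lower bound.

For the upper bound, take the Gaussian mixed model with covariance function $\frac12[(1-\theta)q^n+\theta q^{n+1}]$. By [4] and (6),
$$\mathcal E=\tfrac14\sup_q\big[(1-\theta)q^n+\theta q^{n+1}-q^p\big]\le\tfrac18\theta(1-\theta)\sup_qq^n\ln^2q=\frac{\theta(1-\theta)}{2\exp(2)\,n^2}.$$
Since $n\ge2p/3$, the claim follows. ∎

### 3.3 Arbitrary Hamiltonians

**Theorem 3.** *Let $p>2$ be non-integer, $\beta>0$ and $\tau\ge\tau_0(\beta,p)$. There is no sequence of Hamiltonians such that, for every $k$ and $m$, $\psi_N(m)$ converges to the value (8) of a saddle point.*

At finite $N$, the overlap between two systems in correlated Gaussian fields is a power series in the correlation, with non-negative coefficients. This follows from the Hermite expansion and is familiar from disorder chaos [19]. We must recover the property from the limiting free energy alone, which is blind to perturbations of entropy $o(N)$. Theorem 3 follows at once from Lemma 2 and the next lemma.

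**Lemma 4.** *Let $c:[0,\tau]\to[0,1]$ be Lipschitz, with $c(0)=0$. Suppose that for some sequence of Hamiltonians $\lim_N\psi_N(m)$ exists for all $k$ and $m$, and has the expansion (9). Then $c$ is a power series with non-negative coefficients on $[0,\tau/2)$.*

*Proof.* Fix $k$. All constructions are made conditionally on $\mathcal H_N$, and expectations and entropies are then averaged over it. For random vectors in $\mathbb R^N$, put $(y,y')=\mathbb E\,y\cdot y'/N$ and $\|y\|^2=(y,y)$. The symbol $o(\cdot)$ refers to $N\to\infty$, and constants in $O(\cdot)$ do not depend on $k$.

Each $G_l$ is convex and $\sqrt N$-Lipschitz. Let $M=m_l$ on $((l-1)\Delta,l\Delta]$, and let $W$ be a Brownian motion in $\mathbb R^N$. The verification argument of [10, Lemma 18] works in any dimension and gives
$$G_0(0)=\max_{\alpha\text{ adapted}}\mathbb E\Big[G_k\Big(W_\tau+\int M\alpha\Big)-\frac12\int M|\alpha|^2\Big].\tag{17}$$
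The optimal $\alpha$ is a martingale bounded by $\sqrt N$. With $X_v=W_v+\int_0^vM\alpha$, it satisfies $y_l:=\alpha_{l\Delta}=\nabla G_l(X_{l\Delta})$. Put $u=y_k$.

By (17), $\psi_N$ is Lipschitz in $m$, uniformly in $N$. So (9) extends to coinciding $m_l$, and $\mathbb EG_k(W_\tau)/N\to\psi_0$.

*Step 1: a lower bound on $\|y_l\|$.* Use the optimal control for $m$ as a trial control for $\tilde m$. Convexity of $G_k$ gives
$$\psi_N(\tilde m)-\psi_N(m)\ge\tfrac12\int(\tilde M-M)\|\alpha_v\|^2dv .$$
Take $m_l=\epsilon l$, and obtain $\tilde m$ by lowering one $m_l$ by $\epsilon/2$. Let $\epsilon=\epsilon_N\to0$ slowly enough. Then (9) and the monotonicity of $\|\alpha_v\|$ give
$$\|y_l\|^2\ge c(l\Delta)-O(1/k)-o(1).\tag{18}$$
We keep this $m$. Then $\|X_v-W_v\|=o(1)$, and the law of $X$ has relative entropy $o(N)$ with respect to Wiener measure.

*Step 2: symmetrization.* Talagrand's inequality [20] bounds the squared Wasserstein distance to a standard Gaussian measure by twice the relative entropy. Apply it, after a linear change of variables, to $(X_{l\Delta})_{l<k}$ given $X_\tau$. We obtain $X'_1,\dots,X'_k$ with $X'_k=X_\tau$ and $\|X'_l-X_{l\Delta}\|=o(1)$, forming an exact Gaussian bridge given the endpoint.

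The increments $Z_1,\dots,Z_k$ of $X'$ are exchangeable, and $u=\nabla G_k(\sum_lZ_l)$. Their law has relative entropy $o(N)$ with respect to the law $\gamma$ of independent Gaussian increments.

We claim that $y_l$ can be approximately recovered from $X'_l$ and $o(N)$ further bits. If $\delta_N\to0$ slowly enough, then with probability $1-o(1)$ the vector $y_l$ lies in
$$K_l=\big\{y:\ |y|\le\sqrt N,\ \ G_l(x)\ge G_l(X'_l)+y\cdot(x-X'_l)-\delta_NN\ \text{ for all }x\big\}.$$
For $\eta>0$ and an independent standard Gaussian vector $z$,
$$\eta\,\mathbb E\sup_{y\in K_l}y\cdot z\le\mathbb E\big[G_l(W_{l\Delta}+\eta z)-G_l(W_{l\Delta})\big]+o(N)\le N\big(\sqrt{l\Delta+\eta^2}-\sqrt{l\Delta}\big)+o(N).$$
As $\eta$ is arbitrary, the Gaussian width of $K_l$ has mean $o(N)$.

By Sudakov's inequality [12], a set of width $w$ is covered by $\exp O(w^2/r^2)$ balls of radius $r$. So with probability $1-o(1)$, $K_l$ is covered by $\exp o(N)$ balls of radius $o(\sqrt N)$, whose centres lie in $K_l$ and depend only on $X'_l$.

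Let $I$ record, for each $l$, the index of a ball containing $y_l$, with a default value on the exceptional event. The corresponding centre is within $o(1)$ of $y_l$ in the norm $\|\cdot\|$. Since $(u,y_l)=\|y_l\|^2$,
$$\|\mathbb E[u\,|\,X'_l,I]\|^2\ge\|y_l\|^2-o(1).$$

For each permutation of the increments, draw an index from the conditional law of $I$ given $Z$, evaluated at the permuted increments. Let $Y$ be the list of these $k!$ indices; it takes $\exp o(N)$ values. For $S\subset\{1,\dots,k\}$ put $u_S=\mathbb E[u\,|\,Y,Z_S]$, where $Z_S=(Z_l)_{l\in S}$. By exchangeability and (18),
$$\|u_S\|^2\ge c(|S|\Delta)-O(1/k)-o(1),\qquad D:=\mathbb E\,D\big(\mathrm{law}(Z|Y)\,\big\|\,\gamma\big)=o(N).\tag{19}$$

*Step 3: further information does not help.* Take $S,T$ with $j=|S\cap T|\le k/2$, and relabel so that $S\cap T=\{1,\dots,j\}$. Using fresh randomness, draw a vector $U$ from the conditional law of $u_T$ given $(Y,Z_S)$. Then
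$$(u,U)=(u_S,u_T),\qquad(u_{S\cap T},U)=\|u_{S\cap T}\|^2.\tag{20}$$
Given $(Y,Z_{S\cap T})$, the mutual information between $U$ and $Z$ is at most that between $Z_{S\setminus T}$ and $Z_{T\setminus S}$. Since $\gamma$ is a product measure, the latter is at most $D$.

Define a reference law as follows. The variable $Y$ keeps its law, $Z\sim\gamma$ is independent of $Y$, and $U$ is drawn from its conditional law given $(Y,Z_{S\cap T})$. The true law of $(Y,Z,U)$ has relative entropy at most $2D$ with respect to this one.

Let $\mathcal G_l$ be generated by $Y,Z_1,\dots,Z_l$, together with $U$ when $l\ge j$. Put $\hat u_l=\mathbb E[u|\mathcal G_l]$ for $0\le l<k$, computed under the true law and regarded as fixed functions bounded by $\sqrt N$. Under the reference law, $Z_{l+1}$ is Gaussian and independent of $\mathcal G_l$. For any fixed $\eta\in(0,1)$, successive Gaussian shifts give
$$\mathbb E_{\rm ref}\exp\Big\{\eta G_k\Big(\sum_lZ_l+\eta\Delta\sum_l\hat u_l\Big)-\eta\sum_l\hat u_l\cdot Z_{l+1}-\tfrac12\eta^2\Delta\sum_l|\hat u_l|^2\Big\}=\mathbb E_W\,e^{\eta G_k(W_\tau)}.$$
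Under the same law, $\sum_l\hat u_l\cdot Z_{l+1}$ is centred and sub-Gaussian with variance factor $\tau N$. Its true mean is therefore at most $2\sqrt{\tau ND}=o(N)$.

Apply the entropy inequality to the displayed identity, and bound $G_k$ below by its tangent plane at $\sum_lZ_l$, whose slope is $u$. This gives
$$\tfrac12\eta\Delta\sum_l\|\hat u_l\|^2\le\psi_N(\eta,\dots,\eta)-\psi_0+o(1).$$
Letting $N\to\infty$ and then $\eta\to0$, we obtain from (9)
$$\Delta\sum_{l=0}^{k-1}\|\hat u_l\|^2\le\int_0^\tau c+o(1).\tag{21}$$

By (19), each $\|\hat u_l\|^2$ is at least $c(l\Delta)-O(1/k)-o(1)$, and these norms increase with $l$. Suppose $\|\hat u_j\|^2$ exceeds $c(j\Delta)$ by $\omega\in(0,1]$. Since $c$ is Lipschitz and $j\le k/2$, at least a constant times $\omega k$ terms exceed $c(l\Delta)$ by $\omega/2$. Then (21) forces $\omega^2\le O(1/k)+o(1)$.

Together with (19), this shows that both $\|\hat u_j\|^2$ and $\|u_{S\cap T}\|^2$ equal $c(j\Delta)+O(k^{-1/2})+o(1)$. As $u_{S\cap T}$ is a conditional expectation of $\hat u_j$, we get
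$$\|\hat u_j-u_{S\cap T}\|\le O(k^{-1/4})+o(1).$$
Finally, $U$ is $\mathcal G_j$-measurable and $\|U\|\le1$. So $(u,U)=(\hat u_j,U)$, and (20) yields
$$(u_S,u_T)=c(|S\cap T|\Delta)+O(k^{-1/4})+o(1).\tag{22}$$

*Step 4: positivity.* Equation (22) is an approximate form of the orthogonality behind the Hoeffding–Efron–Stein decomposition [21]. Let $x\ge0$, $y>0$ and $x+ny\le\tau/2$. Choose disjoint sets $S_0,\dots,S_n$ with $|S_0|=\lfloor x/\Delta\rfloor$ and $|S_i|=\lfloor y/\Delta\rfloor$ for $i\geq1$. For $J\subset\{1,\dots,n\}$, put $S(J)=S_0\cup\bigcup_{i\in J}S_i$.

Expand $\|\sum_J(-1)^{|J|}u_{S(J)}\|^2$ using (22), and let $N\to\infty$ and then $k\to\infty$. The result is
$$0\le\sum_{J,J'}(-1)^{|J|+|J'|}c(x+|J\cap J'|y)=\sum_{i=0}^n(-1)^{n-i}\binom ni\,c(x+iy).$$
Thus all forward differences of $c$ on $[0,\tau/2]$ are non-negative. By Bernstein's theorem on absolutely monotone functions [22, Ch. IV], $c$ is a power series with non-negative coefficients on $[0,\tau/2)$. ∎

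## 4 Conclusion

The continuation to real $p$ used in [6] is thermodynamically consistent. By Theorem 1, every singularity of the Parisi free energy in the $(T,h)$ plane is a phase transition of an Ising system with Gaussian energies. That system is built from the free energy it is meant to reproduce, and it singles out the direction of the field. We do not claim that its overlaps are those of the replica solution. Theorem 3 shows that, for non-integer $p$, no other system can reproduce the full replica response to sources either.

Our results concern the full Parisi formula, and we have not examined where its RS and 1RSB approximations are exact. The obstruction in Theorem 2 appears at high temperature along the rays $h=bT$. It does not exclude agreement in a bounded part of the phase diagram.

One case remains open. We do not know whether a Hamiltonian whose law is invariant under all gauge transformations $\sigma_i\to\pm\sigma_i$, but whose coupling signs are dependent, can have pressure $\varphi_p$ for a non-integer $p$.
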